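\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\epf}{\hfill $\blacksquare$}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf A short proof of the characterization of\\[2pt]
reversible Markov decision processes}\\
~\\
{\bf Abstract}
\end{center}

Anantharam determined all the Markov decision processes, with finitely many
states and actions, in which each stationary Markov strategy produces an
irreducible and reversible chain. We give a short proof of his theorem and of
its converse. One change of variables turns the detailed balance equations
into a factorization of the transition probabilities, and the theorem follows
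by normalizing the factors. A product of the same factors gives the stationary
distribution under any stationary Markov strategy, and this proves the
converse.

\section{Introduction}

This note concerns finite Markov decision processes (MDPs) whose controlled
chain is irreducible and reversible whichever stationary Markov strategy is
used. Cogill and Peng \cite{CP} treated special cases. Anantharam
\cite[Thm.~2]{An} then described the whole class in terms of the blocks of the
transition graph: an action can affect the probability of leaving a state and
the choice of the block in which to move, but not the law of the move within
that block. We reprove this theorem, with no additional assumptions.

The proof in \cite{An}, the only earlier one known to us, has three stages. It
shows that the transition graph does not depend on the action, settles
biconnected graphs by an argument with three cases, and then adapts that
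argument to each block of a general graph. We keep one of its ideas, which is
to compare two strategies that differ at a single state. Our observation is
that if detailed balance is written in terms of the quotient of their
stationary distributions, the resulting equations already state the structure
of the problem, for any graph. The entire proof is in Appendices
\ref{app:factor} and \ref{app:main}. For the converse, which is proved in
\cite{An} by a recursion along the tree of blocks, we exhibit the stationary
distribution.

\section{Setup}

An MDP has a finite state space $\mcX$ with $|\mcX| \ge 2$, a finite nonempty
action space $\mcU$, and a transition probability matrix (TPM)
$P(u) = [p_{ij}(u)]$ on $\mcX$ for every action $u$. The reward function is
arbitrary and will play no part. Under a stationary randomized Markov strategy
$\mu$, or {\em strategy} for short, action $u$ is used in state $i$ with
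probability $\mu(u|i)$. The controlled chain then has the TPM $P(\mu)$ with
entries $p_{ij}(\mu) := \sum_u \mu(u|i)\, p_{ij}(u)$.

An irreducible TPM $[p_{ij}]$ has exactly one stationary distribution $\pi$,
and $\pi$ is strictly positive. The TPM is {\em reversible} if it satisfies the
detailed balance equations
\begin{equation} \label{eq:db}
\pi_i p_{ij} = \pi_j p_{ji} \qquad \text{for all } i \neq j.
\end{equation}
It is enough to find some positive vector that solves \eqref{eq:db}, since
summing over $i$ shows that any such vector is a multiple of $\pi$. Following
\cite{An}, we speak of a {\em reversible Markov decision problem} (RMDP) when
$P(\mu)$ is irreducible and reversible for all strategies $\mu$.

All graphs are simple and undirected. For a graph $H$, we get $H - i$ by
deleting the vertex $i$, if it is present, and the edges at $i$. By
{\em weights} we mean a symmetric nonnegative matrix $s = [s_{ij}]$ on $\mcX$
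with zero diagonal, and $G_s$ is the graph on $\mcX$ whose edges are the pairs
with $s_{ij} > 0$. A connected graph on $\mcX$ is the {\em canonical graph} of
an MDP if, for every action $u$ and all $i \neq j$, it joins $i$ to $j$ exactly
when $p_{ij}(u) > 0$. That an RMDP has a canonical graph is part of what we
prove.

\section{Initial results}

We start with a family of RMDPs whose definition does not mention blocks.

\begin{example} \label{ex:factor}
Consider an MDP for which there are weights $s$, with $G_s$ connected, and
strictly positive numbers $(t_{ij}(u) : i \neq j,\ u \in \mcU)$ such that, for
all $i$ and $u$,
\begin{align}
p_{ij}(u) &= s_{ij}\, t_{ij}(u) && \text{if } j \neq i, \label{eq:factor}\\
t_{ij}(u) &= t_{ik}(u) && \text{if } j,k \neq i \text{ and } s_{jk} > 0.
\label{eq:const}
\end{align}
Note that $t_{ij}(u)$ is defined even when $j$ is not a neighbor of $i$.
Condition \eqref{eq:const} says that $j \mapsto t_{ij}(u)$ is constant on each
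component of $G_s - i$.

Such an MDP is an RMDP. Indeed, given a strategy $\mu$, put
$t_{ij}(\mu) := \sum_u \mu(u|i)\, t_{ij}(u) > 0$. Then \eqref{eq:factor} and
\eqref{eq:const} hold with $\mu$ in place of $u$. In particular $P(\mu)$ is
irreducible, because $G_s$ is connected. Let
\begin{equation} \label{eq:product}
\gamma_i := \prod_{k \neq i} t_{ki}(\mu), \qquad i \in \mcX.
\end{equation}
For $i \neq j$ we have
\[
\gamma_i\, p_{ij}(\mu)
= s_{ij}\, t_{ij}(\mu)\, t_{ji}(\mu) \prod_{k \neq i,j} t_{ki}(\mu).
\]
The right side is symmetric in $i$ and $j$, because either $s_{ij} = 0$, or
$t_{ki}(\mu) = t_{kj}(\mu)$ for all $k \neq i,j$ by \eqref{eq:const}. So
$P(\mu)$ is reversible, and its stationary distribution is proportional to
$\gamma$.
\epf
\end{example}

When $G_s$ is a tree with unit weights, \eqref{eq:product} is the formula used
in \cite[App.~D]{An}. The example is also related to two known operations that
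preserve reversibility: scaling the transitions that cross a cut in one
direction \cite[Lemma~1.9]{Kelly}, and scaling the off-diagonal entries of a row
\cite[Thm.~3.1]{JHBC}.

The main step is to show that there are no other RMDPs. See Appendix
\ref{app:factor} for the proof.

\begin{lemma} \label{lem:factor}
Fix an action $u_0$. Suppose that $P(\mu)$ is irreducible and reversible for
each deterministic strategy $\mu$ that uses $u_0$ in all states with at most one
exception. Then the MDP has the form in Example \ref{ex:factor}. In particular,
every RMDP has this form.
\epf
\end{lemma}

Lemma \ref{lem:factor} and Example \ref{ex:factor} show that one can recognize
an RMDP by testing $1 + |\mcX|(|\mcU| - 1)$ deterministic strategies. This
sharpens \cite[Lemma~1]{An}, which tests all $|\mcU|^{|\mcX|}$ of them and
relies on a description of the extreme points of the set of occupation
measures.

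\section{The block form of a reversible Markov decision problem}

Let $G$ be a connected graph on $\mcX$. Its {\em blocks} are maximal among the
connected subgraphs that cannot be disconnected by deleting one vertex. We use
the same letter for a block and for its vertex set. Since $|\mcX| \ge 2$, each
block $B$ has at least two vertices, so $B - i$ is nonempty and connected for
every $i \in \mcX$. We need the elementary facts that two blocks have at most
one vertex in common, and that each edge and each cycle of $G$ lies in exactly
one block \cite[Sec.~3.1]{Diestel}. Vertices that belong to several blocks are
called {\em articulation points}.

The next construction is that of \cite[Example~3]{An}.

\begin{example} \label{ex:block}
Let $G$ be a connected graph on $\mcX$, and choose
\begin{enumerate}
\item[(a)] for each block $B$, an irreducible reversible TPM $P^{(0)}(B)$ on $B$
with zero diagonal;
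\item[(b)] for each state $i$ and action $u$, strictly positive numbers
$(\nu_i(u,B) : B \ni i)$ with sum $1$, so that $\nu_i(u,B) = 1$ unless $i$ is an
articulation point;
\item[(c)] a function $\rho : \mcX \times \mcU \to (0,1]$.
\end{enumerate}
These data define TPMs $P(u)$ through
\begin{equation} \label{eq:block}
p_{ij}(u) =
\begin{cases}
\rho(i,u)\, \nu_i(u,B)\, p^{(0)}_{ij}(B)
  & \text{if $i \neq j$ and both lie in the block $B$},\\
0 & \text{if no block contains both $i$ and $j$},\\
1 - \rho(i,u) & \text{if } i = j.
\end{cases}
\end{equation}

We show that this is an instance of Example \ref{ex:factor}, and hence an RMDP.
Let $\psi(B)$ be the stationary distribution of $P^{(0)}(B)$. Put
$s_{ij} := \psi_i(B)\, p^{(0)}_{ij}(B)$ for distinct $i,j$ in a common block $B$,
and $s_{ij} := 0$ for all other pairs. By (a), $s$ is symmetric and the vertices
of each block lie in one component of $G_s$. As $G$ is connected, so is $G_s$.

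Each component of $G - i$ contains $B - i$ for exactly one block $B \ni i$.
There is at least one such block because the component contains a neighbor of
$i$. If there were two, then an edge at $i$ from each of them and a path in the
component would form a cycle with edges in two blocks. For $j \neq i$, let
$B_{ij}$ be the block that corresponds in this way to the component of $j$, and
put
\[
t_{ij}(u) := \frac{\rho(i,u)\, \nu_i(u,B_{ij})}{\psi_i(B_{ij})}.
\]
A block containing both $i$ and $j$ must be $B_{ij}$, and this gives
\eqref{eq:factor}. If $j,k \neq i$ and $s_{jk} > 0$, then $j$ and $k$ lie in a
common block $B$. Since $B - i$ is connected, we have $B_{ij} = B_{ik}$, and this
gives \eqref{eq:const}.
\epf
\end{example}

In \cite{An} the stationary distribution for this example is assembled by
choosing a root block and matching scale factors at the articulation points, one
level at a time. Formula \eqref{eq:product} takes the place of that recursion.

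We can now state Anantharam's theorem. Appendix \ref{app:main} deduces it from
Lemma \ref{lem:factor}, without using the verifications in the two examples.

\begin{theorem}[{\cite[Thm.~2]{An}}] \label{thm:main}
Every RMDP has a canonical graph $G$, and for this graph there are data (a),
(b), (c) as in Example \ref{ex:block} such that \eqref{eq:block} holds for every
action $u$. They can be chosen so that, for $i,j \in B$, we have
$p^{(0)}_{ij}(B) > 0$ exactly when $i$ and $j$ are adjacent in $G$.
\epf
\end{theorem}

The existence of $G$ is \cite[Lemma~2]{An}, and the case of a single block is
\cite[Thm.~1]{An}. In that paper they are preliminary steps, each with its own
comparison of strategies. The second proceeds through pairs $j,k$ of neighbors
of a state $i$. It shows that a change of the action at $i$ preserves
$\pi_j/\pi_k$, and hence $p_{ij}/p_{ik}$. The matrices built from these ratios
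must then be shown to be reversible, first for one block and then in general
\cite[Apps.~C and~E]{An}. Here both results are contained in
\eqref{eq:factor} and \eqref{eq:const}. Each $P^{(0)}(B)$ is reversible by
construction, since it is the random walk on $B$ with the weights $s$.

\appendix

\section{Proof of Lemma \ref{lem:factor}} \label{app:factor}

Let $\pi$ be the stationary distribution of $P(u_0)$. We use the standard
weights of this chain \cite[Sec.~3.2]{AF}, namely
$s_{jk} := \pi_j\, p_{jk}(u_0)$ for $j \neq k$, and $s_{jj} := 0$. Reversibility
makes $s$ symmetric, and irreducibility makes $G_s$ connected.

Fix $i$ and $u$. Let $\pi'$ be the stationary distribution under the strategy
that uses $u$ at $i$ and $u_0$ elsewhere, and put
\[
t_{ij}(u) := \frac{\pi'_j}{\pi'_i\, \pi_j} > 0, \qquad j \neq i.
\]
The detailed balance equations for this strategy are
\[
\pi'_i\, p_{ij}(u) = \pi'_j\, p_{ji}(u_0)
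\qquad \text{and} \qquad
\pi'_j\, p_{jk}(u_0) = \pi'_k\, p_{kj}(u_0),
\]
the first for $j \neq i$ and the second for distinct $j,k \neq i$. After
division by $\pi'_i$ they read
\[
p_{ij}(u) = t_{ij}(u)\, s_{ji}
\qquad \text{and} \qquad
t_{ij}(u)\, s_{jk} = t_{ik}(u)\, s_{kj}.
\]
Since $s$ is symmetric, these are \eqref{eq:factor} and \eqref{eq:const}.
\epf

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

Take $s$ and $t$ from Lemma \ref{lem:factor}. By \eqref{eq:factor}, $G := G_s$ is
the canonical graph. Let $B$ be a block and $i \in B$. As $B - i$ is connected,
\eqref{eq:const} shows that $t_{ij}(u)$ has the same value $t_i(u,B) > 0$ for all
$j \in B - i$. With $s_i(B) := \sum_{j \in B} s_{ij} > 0$, define
\begin{gather*}
p^{(0)}_{ij}(B) := \frac{s_{ij}}{s_i(B)} \quad (j \in B), \\
\rho(i,u) := \sum_{B' \ni i} s_i(B')\, t_i(u,B'), \qquad
\nu_i(u,B) := \frac{s_i(B)\, t_i(u,B)}{\rho(i,u)}.
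\end{gather*}
The TPM $P^{(0)}(B)$ has zero diagonal and the stated support. It is irreducible
because $B$ is connected, and reversible because
$s_i(B)\, p^{(0)}_{ij}(B) = s_{ij}$ is symmetric. This is (a), and (b) holds by
definition.

For $j \in B - i$, the product of the three quantities just defined is
$s_{ij}\, t_i(u,B) = p_{ij}(u)$, which is the first line of \eqref{eq:block}. The
second line holds because every edge lies in a block. Summing these two lines
over $j \neq i$ gives $1 - p_{ii}(u) = \rho(i,u)$, since the sets $B - i$ with
$B \ni i$ are disjoint. This is the third line. It also shows that the positive
number $\rho(i,u)$ is at most $1$, which is (c).
\epf

\begin{thebibliography}{9}

\bibitem{AF}
David Aldous and James Allen Fill.
{\em Reversible Markov Chains and Random Walks on Graphs}.
Unfinished monograph, 2002; recompiled 2014.

\bibitem{An}
Venkat Anantharam.
``Reversible Markov decision processes and the Gaussian free field.''
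arXiv preprint, July 2022. Statement and appendix numbers refer to this version.

\bibitem{CP}
Randy Cogill and Cheng Peng.
``Reversible Markov decision processes with an average-reward criterion.''
{\em SIAM Journal on Control and Optimization}, Vol.~51, No.~1,
pp.~402--418, 2013.

\bibitem{Diestel}
Reinhard Diestel.
{\em Graph Theory}. Fifth edition, Springer, 2017.

\bibitem{JHBC}
Q.~Jiang, M.~Hlynka, P.~H.~Brill, and C.~H.~Cheung.
``Reversibility checking for Markov chains.''
arXiv:1806.10154, 2018.

\bibitem{Kelly}
Frank P.~Kelly.
{\em Reversibility and Stochastic Networks}. Wiley, 1979.

\end{thebibliography}

\end{document}
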